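# Online Matrix Completion: The Price of Approximately Hott Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, a recommender shows each of $M$ users a slate of $r$ out of $N\le M$ items and is credited with the best item of each slate. Baby and Pal showed that the regret per user decays polynomially in $M$ if every item is a mixture of $r$ *hott* items. We determine how fast it can decay when this assumption holds up to an entrywise error $\epsilon$. For $\epsilon\le\min\{1,\sqrt{N/(rT)}\}$, the minimax regret is

$$\min_{k=2,4,6,\dots}\Big\{r^{1/k}\epsilon T+\sqrt T\,(N/M)^{1/(2k)}\Big\}.$$

The first term is sharp up to absolute constants. The second is sharp up to multiplicative and additive terms that are polynomial in $r$ and $\log(MT)$. 1) First, we prove the lower bound. It shows that a guarantee decaying like $M^{-1/(2k)}$ must amplify the model error by $r^{1/k}$. 2) Second, we attain it with one algorithm, MomentElim, which does not know $\epsilon$ and needs no incoherence, conditioning or gap.

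## 1 Introduction

A recommender can learn about an item from some of its users and apply the lesson to all the others. Online matrix completion [9, 16] measures this benefit by the regret per user. There are $M$ users, $N$ items and $T$ rounds, and each recommendation reveals a noisy entry of an unknown reward matrix. Near-optimal algorithms are known when the matrix has rank one [9] and when the users form a few clusters with identical tastes [12, 14, 15].

Baby and Pal [2] treat higher ranks under the *hott items* (or separability) assumption: every item is a convex combination of $r$ special items and zero. In their second setting, each user receives $r$ items and is credited with the best one. The hott items then form a slate that is optimal for everybody, so no individual's taste has to be learned. With $r$ and two conditioning parameters fixed, their algorithm DeterminantElim has regret $\widetilde O(NM^{-1/r}\Delta_{\mathsf{det}}^{-1}+1)$, where $\Delta_{\mathsf{det}}$ is a gap. The usual balancing of the gap turns the leading term into $\sqrt{NT/M^{\beta}}$ with $\beta=1/r$. We call $\beta$ the *collaboration exponent*.

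This guarantee needs the assumption to hold exactly, whereas the case made for it in [2] is that real data satisfy it approximately. We therefore ask how large the exponent can be, and how much an error $\epsilon$ in the assumption costs. A recommender that knew the hott items would lose at most $\epsilon T$. We know of no earlier analysis of this error for one that has to learn its slate. It turns out that the two questions must be answered together.

**Techniques and Contributions:**

- First, we prove a lower bound (Theorem 1). For even $k$, a guarantee with exponent $\beta>1/(k+2)$ must contain a term $\Omega(r^{1/k}\epsilon T)$. Robustness within a constant factor therefore forces $\beta=O(1/\log r)$. The amplification persists for nonnegative matrices of rank at most $r$ in which every user's favourite item is hott (Theorem 3).
- Second, we give the algorithm MomentElim, which matches the bound for all $k$ at once (Theorem 2). Thus the exponent $1/r$ of [2] can be raised to order $1/\log r$ with an $O(\epsilon T)$ error term, and no further. It can be raised to $1/2$ at the price of a factor $\Theta(\sqrt r)$, and the trade-off in between is a staircase (Corollary 1).

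**Technical Challenges:** In our hard instances, each hott item raises the reward of about a $1/r$ fraction of the users by an amount $g\ll T^{-1/2}$. No single user can notice this. It shows only in the moments of the item's rewards across the population. The $k$-th moment is about $g^k/r$, so a useless item with errors of size $gr^{-1/k}$ can imitate the first $k$ moments. The difficulty is that the learner can concentrate on promising user–item pairs. Lemma 2 handles this by charging each pair in proportion to its expected number of ratings.

The algorithm must compare all items without losing any power of $r$ on $\epsilon$, although a user can rate only a few of them. Expanding the items in a basis with bounded coefficients would guarantee only an error $O(r\epsilon)$. We instead use a truncated $k$-th moment norm, which is smooth and can be estimated from a subsample of users. Its smoothness lets us find a small core of items that represents every item with error $O(\epsilon)$. Appendix A discusses other work and the origins of our tools.

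## 2 Problem Formulation and Results

### 2.1 Formulation

**Notations:** Let $[n]=\{1,\dots,n\}$, and let $e_j$ be the $j$-th basis vector of $\mathbb R^N$. For $\mathcal J\subseteq[N]$, $\mathbb R^{\mathcal J}$ is the space of vectors supported on $\mathcal J$, and $\mathcal S_{\mathcal J}$ is the set of its nonnegative vectors with sum at most one. A *slate* is a set of $r$ items. All constants, including those in $O,\Omega,\Theta$, are absolute. The notation $\widetilde O$ also hides a fixed power of $\log(MT)$.

We use Setting 2 of [2] and assume throughout that $r\ge5$ and $M\ge N\ge2r$. The reward matrix $R\in[0,1]^{M\times N}$ is unknown. In round $t$ the learner picks a slate $\mathcal J_{ut}$ for every user $u$. For each $j\in\mathcal J_{ut}$ it observes a *rating*, which is $R_{uj}$ plus independent, centred, 1-sub-Gaussian noise. The lower bounds use standard Gaussian noise. The regret, called simplified regret in [2], is

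$$\mathsf{Reg}=\mathbb E\,\frac1M\sum_{t\in[T]}\sum_{u\in[M]}\Big(\max_{j\in[N]}R_{uj}-\max_{j\in\mathcal J_{ut}}R_{uj}\Big).$$

**Assumption 1 ($\epsilon$-hott items).** There are a slate $\mathcal A$ and vectors $w_1,\dots,w_N\in\mathcal S_{\mathcal A}$ such that $\|R(e_j-w_j)\|_\infty\le\epsilon$ for all $j$.

The instances in Setting 2 of [2] are $0$-hott. A reward matrix within entrywise distance $\epsilon/2$ of one of them is $\epsilon$-hott.

**Definition 1 (Gap of a slate).** Let $\mathsf{gap}(\mathcal J)=\frac1M\sum_u(\max_jR_{uj}-\max_{j\in\mathcal J}R_{uj})$.

Since rewards are nonnegative, Assumption 1 gives $\mathsf{gap}(\mathcal A)\le\epsilon$.

### 2.2 Main Results

Let $k_*$ be the smallest even integer that is at least $\log_2r$, and let $\mathcal K=\{2,4,\dots,k_*\}$. For even $k\ge2$ put

$$a_k=r^{1/k}\epsilon T,\qquad b_k=\sqrt T\,(N/M)^{1/(2k)}.$$

Then $a_k$ is nonincreasing in $k$ and $b_k$ is nondecreasing. Since $a_{k_*}\le2\epsilon T$, allowing $k>k_*$ changes $\min_k(a_k+b_k)$ by at most a factor of two.

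**Theorem 1.** *Let $0\le\epsilon\le\min\{1,\sqrt{N/(rT)}\}$. For every algorithm, even one that knows $\epsilon$, there is an $\epsilon$-hott matrix on which*

$$\mathsf{Reg}=\Omega\Big(\min_{k\in\mathcal K}\,(a_k+b_k)\Big).$$

In the regime $N\gg T$ of [2], more precisely when $N\ge rT$, this covers all $\epsilon\in[0,1]$.

**Theorem 2.** *Algorithm 1 (MomentElim), given only $M,N,T,r$, satisfies the following for every $\epsilon\ge0$ and every $\epsilon$-hott matrix:*

$$\mathsf{Reg}\le\min_{k\in\mathcal K}\Big(272\,a_k+\widetilde O(r^5)\,b_k\Big)+\widetilde O(r^4).$$

Fix $r$. Call $(\beta,\Gamma)$ *achievable* if some algorithm guarantees

$$\mathsf{Reg}\le\Gamma\epsilon T+C_{r,N}\big(\ln MT\big)^{C_{r,N}}\Big(1+\sqrt{T/M^\beta}\Big)\tag{1}$$

for all $M,N,T,\epsilon$ and all $\epsilon$-hott matrices. Here $C_{r,N}$ may be any function of $r$ and $N$.

**Corollary 1.** *No pair with $\beta>1/2$ is achievable. For $0<\beta\le1/2$, the infimum of the achievable $\Gamma$ is $\Theta(r^{1/k})$, where $k$ is the largest even integer not exceeding $1/\beta$.*

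| Collaboration exponent $\beta$ | Best amplification $\Gamma$ |
|---|---|
| $1/4<\beta\le1/2$ | $\Theta(r^{1/2})$ |
| $1/6<\beta\le1/4$ | $\Theta(r^{1/4})$ |
| $1/8<\beta\le1/6$ | $\Theta(r^{1/6})$ |
| $\vdots$ | $\vdots$ |
| $\beta\le1/\log_2r$ | $\Theta(1)$ |

Assumption 1 allows matrices of high rank, but that is not the source of the amplification. Call $R$ *regular* if it has two properties:

- $R=UV^{\mathsf T}$, where $U$ and $V$ have $r$ columns and nonnegative rows that sum to at most one. This is the factorization assumed in [2].
- Some slate contains every best item of every user.

**Theorem 3.** *Let $T\ge r^4$, and fix any algorithm.*

*(a) For $\epsilon>0$ and even $k$ with $2\le k<k_*$, some regular $\epsilon$-hott matrix has $\mathsf{Reg}=\Omega\big(\min\{r^{1/k}\epsilon T,\sqrt T M^{-1/(2k+4)}\}\big)$.*

*(b) Some regular matrix has $\mathsf{Reg}=\Omega\big(\sqrt T\,(\ln r/\ln M)^2\big)$.*

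**Remark 1.** The introduction of [2] explains hott items as a small set that contains everyone's favourite. By part (b), this property together with low rank gives no positive collaboration exponent. The convex hull condition is needed.

**Remark 2.** Theorems 1 and 2 determine the minimax regret up to absolute constants, as $\Theta(r^{1/k}\epsilon T)$, when $k\in\mathcal K$ and $\widetilde O(r^5)(1+b_k)\le a_k\le b_{k+2}$. We do not determine the power of $r$ in front of $b_k$. Our bounds are worst-case over conditioning and gaps, so they do not conflict with the instance-dependent bound of [2].

## 3 Hidden Spikes and Lower Bounds on $\mathsf{Reg}$ (Theorems 1 and 3)

Sections 3 and 4 give the constructions and the key lemmas. All proofs are in Appendix B.

**Step 1 (Imitating a rare spike):** Let $m_d(\mu)$ be the $d$-th moment of a law $\mu$. Put

$$p=\frac{2}{1+\cosh\ln(32r)}\in\Big[\frac1{9r},\frac1{8r}\Big],\qquad\theta_0=0,\qquad\theta_k=\frac1{\cosh(\ln(32r)/k)}\le2(32r)^{-1/k}\quad(k\ge2).$$

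**Lemma 1.** *For every even $k\ge0$ and $g>0$ there are symmetric laws $\mu_0,\mu_1$ such that:*

1. *$\mu_0$ is supported on $[-\theta_kg,\theta_kg]$;*
2. *$\mu_1$ has mass $p/2$ at each of $\pm g$, and the rest of its mass is on $[-\theta_kg,\theta_kg]$;*
3. *$m_d(\mu_0)=m_d(\mu_1)$ for $d\le k+1$, and $|m_d(\mu_0)-m_d(\mu_1)|\le(2g)^d/r$ for $d\ge k+2$.*

**Step 2 (The instances):** Let $h=\lfloor(r-1)/2\rfloor$, so that $r/3\le h\le r/2$. Fix an integer $n$ with $2\le n\le(N-1)/(2h)$ and a baseline $y\in[g,1-g]$. Draw $\pi$ uniformly from $[n]^h$. Given $\pi$, each *cell* $(u,i,c)\in[M]\times[h]\times[n]$ gets an independent value $\xi_{uic}$, with law $\mu_1$ if $c=\pi_i$ and $\mu_0$ otherwise. A value $\pm g$ is a *spike*. The items, and their rewards for user $u$, are:

- the $2hn$ items $(i,c,\pm)$, with rewards $y\pm\xi_{uic}$;
- one default item, with reward $y+(1+\theta_k)g/2$;
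- any remaining items, with reward $y$.

Let $\mathcal A$ consist of the default item and the items $(i,\pi_i,\pm)$, padded to size $r$. Every other column is within $\theta_kg$ of the constant $y$, which is the average of the two columns $(1,\pi_1,\pm)$. So the matrix is $\theta_kg$-hott. The default item strictly beats every item outside $\mathcal A$, so $\mathcal A$ contains all best items.

**Step 3 (Adaptive sampling):** After removing $y$ and the sign, a rating of $(i,c,\pm)$ by user $u$ is a Gaussian observation of $\xi_{uic}$. Each cell is observed at most $2T$ times. The next lemma bounds the information in one cell, whatever the rule for deciding how often to observe it.

**Lemma 2.** *Under $\mathbb Q$, let $Z_1,Z_2,\dots$ be independent standard Gaussians, and let $\tau\le2T$ be a stopping time that may use independent randomness. Put*

$$\mathcal L^\mu=\int\exp\Big(\xi\sum_{i\le\tau}Z_i-\tau\xi^2/2\Big)\,d\mu(\xi).$$

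*Let $\mu_0,\mu_1$ be symmetric laws on $[-g,g]$ with $g^2T\le1/2$, and let $d\mathbb P_0=\mathcal L^{\mu_0}d\mathbb Q$. Then*

$$\mathbb E_0\ln\frac{\mathcal L^{\mu_0}}{\mathcal L^{\mu_1}}\le\frac{2\,\mathbb E_0\tau}{T}\Big(\sum_{d\ge1}(10T)^{d/2}\,|m_d(\mu_0)-m_d(\mu_1)|\Big)^2.$$

Summing over cells shows that the learner cannot locate the hott items, so it misses a constant fraction of the spikes.

**Proposition 1.** *If $0<g\le\frac1{32\sqrt T}\min\{1,rn/M\}^{1/(2k+4)}$, then every algorithm has $\mathsf{Reg}\ge(1-\theta_k)gT/864$ on average over these instances.*

Theorem 1 uses the largest possible $n$. Theorem 3 uses $n=2$, for which the rank is at most $2h+1\le r$.

## 4 Algorithm MomentElim and Guarantees on $\mathsf{Reg}$ (Theorem 2)

Like DeterminantElim, our algorithm runs in phases and recommends only slates from a shrinking family $\mathcal B$. Let $\mathcal Y$ be the set of items that occur in $\mathcal B$. We use the $\varepsilon$-net theorem [8]: in a set system of VC dimension $d$ on a finite weighted set, $O(\frac d\alpha\log\frac d\alpha)$ independent draws meet every set of relative weight at least $\alpha$, with probability at least $1/2$.

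Let $q-2=O(r^2\log r)$ be this sample size for $d=r+1$ and $\alpha=1/(2r)$. With large constants $C_1,C_2$, set

$$m=\frac MN,\quad\lambda=\frac1{64k_*^2},\quad\gamma=\frac\lambda8,\quad L=\lceil24r\ln NT\rceil,\quad\Lambda=C_1q\ln MT,\quad K=\frac{C_2k_*\sqrt{r\Lambda}}{\gamma}.$$

**Stage 1 (A norm that can be measured):** In phase $\ell$ and for $k\in\mathcal K$, put $\kappa=(r\sqrt m)^{1/k}$ and $\eta=K^22^{-\ell}/\kappa$. Define

$$\psi(x)=\begin{cases}x^k,&|x|\le\kappa,\\ \kappa^k+\frac k2\kappa^{k-2}(x^2-\kappa^2),&|x|>\kappa,\end{cases}\qquad F(z)=\frac1M\sum_u\psi\big((Rz)_u\big)+\eta^2\|z\|_2^2.$$

Let $\|\cdot\|$ be the norm on $\mathbb R^N$ with unit ball $\{F\le1\}$. The quadratic tail of $\psi$ limits the influence of users who are too rare to be sampled.

**Lemma 3.** *(a) $\|z\|\le\|Rz\|_\infty+\eta\|z\|_2$. In particular, $\|e_j-w_j\|\le\bar\epsilon:=\epsilon+2\eta$ for all $j$.*

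*(b) Let $\mathcal J,\mathcal J'$ be slates. If every $e_a$ with $a\in\mathcal J'$ is within distance $\rho$ of $\mathcal S_{\mathcal J}$, then $\mathsf{gap}(\mathcal J)\le\mathsf{gap}(\mathcal J')+r^{1/k}\rho$.*

*(c) For every $z\ne0$ there is a linear functional $f$ with $f(z)=\|z\|$ such that, for all $v$,*

$$|f(v)|\le\|v\|\qquad\text{and}\qquad\|z+v\|\le\|z\|+f(v)+8k^2\|v\|^2/\|z\|.$$

The module Probe (Algorithm 3 in Appendix B) estimates this norm on up to $N$ small coordinate subspaces in parallel.

**Lemma 4.** *Let $4^\ell\le T$, and let $\mathcal I_j\subseteq\mathcal Y$, for $j\in\mathcal Y$, be sets of at most $q$ items. Probe uses $(\ell+1+k)q4^\ell$ rounds and shows only slates from $\mathcal B$. With probability at least $1-T^{-2}$ it succeeds, meaning that it returns norms $\nu_j$ with*

$$\|z\|\le\nu_j(z)\le(1+\gamma)\|z\|\qquad\text{for all }j\in\mathcal Y,\ z\in\mathbb R^{\mathcal I_j}.$$

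**Stage 2 (Finding a core and scoring slates):** We sample a core $\mathcal C$ and find the item $x$ that is farthest from its span. If $x$ is far, smoothness shows that some hott item helps to approximate it. We double the weights of all items that help, and sample again.

> **Algorithm 2: Score$(k,\ell,\mathcal B)$**
>
> 1. Give each item of $\mathcal Y$ weight 1. Repeat Steps 2–5 $L$ times.
> 2. Draw $q-2$ items independently, in proportion to their weights. Call the resulting set $\mathcal C$.
> 3. Probe the sets $\mathcal C\cup\{j\}$ to get norms $\nu_j$. Let $c_j$ minimize $\nu_j(e_j-c)$ over $c\in\mathbb R^{\mathcal C}$. Let $D=\max_j\nu_j(e_j-c_j)$, attained at $j=x$.
> 4. Probe the sets $\mathcal C\cup\{x,j\}$ to get norms $\nu'_j$. Let $\mathcal H$ be the set of $j\in\mathcal Y$ with $\min_{c\in\mathbb R^{\mathcal C}}\nu'_j(e_x-\lambda e_j-c)\le(1-\lambda/2)D$.
> 5. If $\mathcal H$ has relative weight at most $1/(2r)$, double the weights in $\mathcal H$.
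> 6. Using the repetition with the smallest $D$, return for each $\mathcal J\in\mathcal B$
> $$\mathsf{sc}_k(\mathcal J)=r^{1/k}\Big(2D+\max_{j\in\mathcal Y}\min_{v\in\mathcal S_{\mathcal J}}\nu_x\big(c_j-\textstyle\sum_{i\in\mathcal J}v_ic_i\big)\Big).$$

**Lemma 5.** *Outside an event of probability at most $T^{-2}$, the following hold whenever all probes in a call of Score succeed.*

*(a) $\mathsf{gap}(\mathcal J)\le\mathsf{gap}(\mathcal J')+\mathsf{sc}_k(\mathcal J)$ for all $\mathcal J,\mathcal J'\in\mathcal B$.*

*(b) If $\mathcal A\in\mathcal B$, then $\mathsf{sc}_k(\mathcal A)\le34r^{1/k}\epsilon+68K^22^{-\ell}m^{-1/(2k)}$.*

**Stage 3 (Elimination without knowing $\epsilon$):** We eliminate with a margin of $\sqrt r$. This ensures that $\mathcal A$ can be lost only after a slate with gap $O(\epsilon)$ has been found. To pay for the margin, we explore in at most a $1/\sqrt r$ fraction of the rounds.

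> **Algorithm 1: MomentElim**
>
> 1. Let $\mathcal B$ be the family of all slates, let $\mathcal J^\star$ be any slate, and set $\sigma=\infty$. Run Steps 2–5 for $\ell=0,1,\dots$ until the horizon is reached.
> 2. Put $d_\ell=2Lq4^\ell\sum_{k\in\mathcal K}(\ell+1+k)$. Show $\mathcal J^\star$ to all users for $\lceil\sqrt r\,\rceil d_\ell$ rounds.
> 3. In the next $d_\ell$ rounds, run Score for every $k\in\mathcal K$. Put $\mathsf{sc}=\min_k\mathsf{sc}_k$.
> 4. If $\min_{\mathcal B}\mathsf{sc}\le\sigma/2$, replace $\mathcal J^\star$ by a minimizer and $\sigma$ by the minimum.
> 5. Put $\vartheta=\max\{\sqrt r\sigma,\ 136K^22^{-\ell}m^{-1/4}\}$. Remove from $\mathcal B$ every $\mathcal J\ne\mathcal J^\star$ with $\mathsf{sc}(\mathcal J)>\vartheta$.

**Regret Analysis:** Let $\Delta_\ell=\min_{k\in\mathcal K}\big(34r^{1/k}\epsilon+68K^22^{-\ell}m^{-1/(2k)}\big)$.

**Lemma 6.** *Suppose conclusions (a) and (b) of Lemma 5 hold in every completed call of Score. After phase $\ell$, we have $\mathsf{gap}(\mathcal J^\star)\le5\Delta_\ell$, and $\mathsf{gap}(\mathcal J)\le3\sqrt r\Delta_\ell$ for all $\mathcal J\in\mathcal B$.*

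The average regret per round in phase $\ell+1$ is therefore at most $8\Delta_\ell$. Summing over phases gives Theorem 2.

## 5 Conclusion and Future Works

With approximately hott items, the best collaboration exponent depends on how much amplification of the model error is acceptable. The two are linked by the order of the population moments that the learner uses. Two questions remain. One is the correct power of $r$ in the statistical term. The other is whether the same trade-off can be attained in time polynomial in $r$, since MomentElim enumerates slates and grid points.

## A Other Related Work

In linear bandits with known $d$-dimensional features, model error is amplified by about $\sqrt d$ unless very many actions are tried [6, 11]. Related bounds for clustered users appear in [18]. Those lower bounds come from nearly orthogonal features. Ours come from the moments of a population of users, which is why even integers appear. Recovering approximately hott columns from a fully observed matrix is the subject of near-separable factorization [1, 3].

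Priors with matching moments, and the special role of even norms, go back to [13]. Chebyshev polynomials are used to build such priors in [19]. Closest to Lemma 2 is [17], which bounds the information that adaptive sampling gives about a distribution of arm means.

Phased elimination of slates, and products of independent estimates, are used in [2, 10]. The reweighting in Score is Clarkson's method [5], which is applied to approximate convex hulls in [4]. Here it has to work from noisy norms on small subspaces. Probe samples at several accuracies, as in multilevel Monte Carlo [7] and in [12, 14].

## B Missing Algorithmic Modules and Proofs

### B.1 Proofs for the lower bounds

**Proof of Lemma 1.** For $k=0$, take $\mu_0=\delta_0$ and $\mu_1=(1-p)\delta_0+\frac p2(\delta_g+\delta_{-g})$.

For $k\ge2$, let $l_0,\dots,l_k$ be the Lagrange basis for the nodes $x_i=\theta_kg\cos(i\pi/k)$. Since $g>x_0>\dots>x_k$, the sign of $l_i(g)$ is $(-1)^i$. Interpolating the constant $1$ gives $\sum_il_i(g)=1$. The Chebyshev polynomial of degree $k$ in the variable $x/(\theta_kg)$ equals $(-1)^i$ at $x_i$ and $\cosh\ln(32r)$ at $g$. Interpolating it gives $\sum_i|l_i(g)|=\cosh\ln(32r)$. Hence

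$$p\sum_{i\text{ even}}l_i(g)\,\delta_{x_i}\qquad\text{and}\qquad p\,\delta_g+p\sum_{i\text{ odd}}|l_i(g)|\,\delta_{x_i}$$

are probability measures that agree on polynomials of degree at most $k$. Let $\mu_0,\mu_1$ be their symmetrizations. All their odd moments vanish. For even $d\ge k+2$, both moments lie in $[0,(p+\theta_k^d)g^d]$, and $p+\theta_k^d\le\frac1{8r}+\frac{2^d}{32r}\le\frac{2^d}r$. ∎

**Proof of Lemma 2.** For complex $\zeta$, the sequence $E_j(\zeta)=\exp(\zeta\sum_{i\le j}Z_i-j\zeta^2/2)$ is a square-integrable $\mathbb Q$-martingale. Take $|\zeta|^2=1/(10T)$, so that

$$\mathbb E_{\mathbb Q}\big|e^{\zeta Z_1-\zeta^2/2}-1\big|^2=e^{|\zeta|^2}-1\le\frac1{8T}.$$

Let $V=\mathbb E_{\mathbb Q}|E_\tau-1|^2<\infty$. Martingale increments are orthogonal, $|E_j|^2\le2+2|E_j-1|^2$, and $\mathbb E_{\mathbb Q}|E_{j\wedge\tau}-1|^2\le V$. Therefore

$$V\le\frac1{8T}\sum_{j=0}^{2T-1}\mathbb E_{\mathbb Q}\big[\mathbf 1_{\tau>j}|E_j|^2\big]\le\frac{\mathbb E_{\mathbb Q}\tau}{4T}+\frac V2,$$

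so $V\le\mathbb E_{\mathbb Q}\tau/(2T)$.

Write $E_\tau(\zeta)=1+\sum_{d\ge1}\alpha_d\zeta^d$. Cauchy's formula on the circle $|\zeta|^2=1/(10T)$ gives

$$\|\alpha_d\|_{L^2(\mathbb Q)}\le(10T)^{d/2}\sqrt{\mathbb E_{\mathbb Q}\tau/(2T)}.$$

Let $\Sigma$ be the sum in the statement. Since $\mathcal L^{\mu_0}-\mathcal L^{\mu_1}=\sum_d\alpha_d(m_d(\mu_0)-m_d(\mu_1))$, we get

$$\mathbb E_{\mathbb Q}(\mathcal L^{\mu_0}-\mathcal L^{\mu_1})^2\le\Sigma^2\,\mathbb E_{\mathbb Q}\tau/(2T).$$

By symmetry, the factor $\exp(\xi\sum Z_i)$ in either likelihood can be replaced by $\cosh(\xi\sum Z_i)\ge1$. So both likelihoods are at least $e^{-g^2T}\ge1/2$, and in particular $\mathbb E_{\mathbb Q}\tau\le2\mathbb E_0\tau$. Both have $\mathbb Q$-mean one. Using $\ln x\le x-1$,

$$\mathbb E_0\ln\frac{\mathcal L^{\mu_0}}{\mathcal L^{\mu_1}}\le\mathbb E_{\mathbb Q}\frac{(\mathcal L^{\mu_0}-\mathcal L^{\mu_1})^2}{\mathcal L^{\mu_1}}\le\frac{2\Sigma^2\,\mathbb E_0\tau}{T}.\qquad∎$$

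**Proof of Proposition 1.** Fix a user $u$ and a round $t$. Let $\mathbb P_0$ be the model in which all cells have law $\mu_0$. Let $\mathbb P_{\pi,i,s}$ be the model of Step 2 conditioned on $\pi$ and on $\xi_{ui\pi_i}=sg$, where $s=\pm1$. Divergences below are between laws of the transcript.

In each of these models the cells are independent. So the density of the transcript, relative to the model $\xi\equiv0$, is the product over cells of the likelihoods $\mathcal L^\mu$, with $\tau$ the number of observations of the cell. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pi,i,s})$ is a sum of one term for each cell $(v,i',\pi_{i'})$. Put

$$x=2g\sqrt{10T}\le\tfrac15\min\{1,rn/M\}^{1/(2k+4)}.$$

The term of the cell $(u,i,\pi_i)$ is the divergence caused by changing only that cell to $sg$. By convexity it is at most $2T(2g)^2/2=x^2/10$.

To each other cell apply Lemma 2, where $\mathbb Q$ is $\mathbb P_0$ with that cell set to zero. Its number of observations $\tau$ is a stopping time, with all randomness outside the cell as the independent randomness. Lemma 1 gives $\Sigma\le2x^{k+2}/r$, so the term is at most $8x^{2k+4}\mathbb E_0\tau/(r^2T)$. There are at most $MrT$ observations in total, and each cell is selected by $\pi$ with probability $1/n$. Averaging over $\pi$,

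$$\mathbb E_\pi\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pi,i,s})\le\frac{x^2}{10}+\frac{8Mx^{2k+4}}{rn}\le\frac1{250}+\frac8{625}<\frac1{32}.$$

Now choose $(\pi,i,s)$ uniformly. The item $(i,\pi_i,s)$ is then uniform among $2hn\ge4r/3$ items. By Pinsker's and Jensen's inequalities,

$$\mathbb E_{\pi,i,s}\,\mathbb P_{\pi,i,s}\big((i,\pi_i,s)\in\mathcal J_{ut}\big)\le\frac34+\frac18.$$

Under $\mathbb P_{\pi,i,s}$, user $u$ has a second spike with probability at most $hp\le1/16$. Each of the $2h$ events $\xi_{ui\pi_i}=sg$ has probability $p/2$. So with probability at least $hp/16\ge1/432$, user $u$ has exactly one spike and $\mathcal J_{ut}$ misses the item with reward $y+g$. Every other item then has reward at most $y+(1+\theta_k)g/2$, so the loss is at least $(1-\theta_k)g/2$. Sum over $t$ and average over $u$. ∎

**Proof of Theorem 1.** Put $a_0=\infty$. We first show that for each even $k$ with $0\le k\le k_*-2$, some $\epsilon$-hott matrix has

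$$\mathsf{Reg}=\Omega(\min\{a_k,b_{k+2}\}).\tag{2}$$

We may assume that the minimum is positive. Take $y=1/2$, $n=\lfloor(N-1)/(2h)\rfloor$ and $gT=\min\{a_k/2,\,b_{k+2}/64\}$. Then $n\ge2$ and $rn\ge N/2$, so Proposition 1 applies. Also $\theta_kg\le\epsilon$. Since $k<\log_2r$, we have $\theta_k\le1/\cosh(\ln2)=4/5$. This proves (2).

Next we show that some $\epsilon$-hott matrix has

$$\mathsf{Reg}\ge\epsilon T/8.\tag{3}$$

Let $R_{uj}=\frac\epsilon2\mathbf 1\{j=j_u\}$, with the $j_u$ independent and uniform. This matrix is $\epsilon$-hott with $w_j=0$. Fix $u$, and compare the model in which row $u$ is zero with the models $j_u=j$. The divergence, averaged over $j$, is at most $\epsilon^2rT/(8N)\le1/8$. Pinsker's inequality gives $\Pr(j_u\in\mathcal J_{ut})\le r/N+1/4\le3/4$, which proves (3).

If $a_k>b_k$ for all $k\in\mathcal K$, then $a_{k_*}+b_{k_*}\le4\epsilon T$, and (3) proves the theorem. Otherwise let $k\in\mathcal K$ be smallest with $a_k\le b_k$. The minimum in the theorem is then at most $2\min\{a_{k-2},b_k\}$, and (2) applies with $k-2$. ∎

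**Proof of Theorem 3.** Take $n=2$ and $y=1/(2r)$. Any $g$ allowed by Proposition 1 is at most $1/(32r^2)$. We check that the instances have the required factorization.

Number the pairs $(i,c)$ from $1$ to $2h$. Then $R_{uj}=y_j+\sum_{l=1}^{2h}\xi_{ul}v_{jl}$, where $y_j\in[y,2y]$ and $v_j$ is zero or a signed basis vector. Put $d=2h+1\le r$, $\xi_{u0}=0$, $v_{j0}=-\sum_{l\ge1}v_{jl}$ and $\bar\xi_u=\frac1d\sum_l\xi_{ul}$. For $0\le l\le2h$ define

$$U_{ul}=2y+2d(\xi_{ul}-\bar\xi_u),\qquad V_{jl}=\frac{y_j/y+v_{jl}}{2d}.$$

These entries are nonnegative, and the row sums are $2dy\le1$ and $y_j/(2y)\le1$. The vectors $(\xi_{ul}-\bar\xi_u)_l$ and $(v_{jl})_l$ each sum to zero, so $UV^{\mathsf T}=R$. Add a zero column if $d<r$. Since $\mathcal A$ contains all best items, the instances are regular.

For (a), take $g=\min\{r^{1/k}\epsilon/2,\ M^{-1/(2k+4)}/(32\sqrt T)\}$ and argue as for (2).

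For (b), take $k=2\lceil\ln M\rceil\le4\ln M$ and $g=1/(64\sqrt T)$. This is allowed because $M^{-1/(2k+4)}\ge e^{-1/4}$. With $z=\ln r/(4\ln M)\le1$, we have $1-\theta_k\ge1-1/\cosh z\ge z^2/3$. Apply Proposition 1. ∎

### B.2 The norm and the module Probe

The function $\psi$ is even, convex and continuously differentiable, with a Lipschitz derivative. Checking its two pieces gives

$$2\psi(x)\le x\psi'(x)\le k\psi(x),\qquad x^2\psi''(x)\le k^2\psi(x),\qquad\psi(x)\le\tfrac k2\kappa^{k-2}x^2.\tag{4}$$

Hence $c^2\psi(x)\le\psi(cx)\le c^k\psi(x)$ for $c\ge1$, and the same holds for $F$.

**Proof of Lemma 3.** (a) If $\|Rz\|_\infty+\eta\|z\|_2=1$, then, since $\kappa\ge1$, we have $F(z)\le\|Rz\|_\infty^k+\eta^2\|z\|_2^2\le1$. For the second claim, use $\|e_j-w_j\|_2\le2$.

(b) We may assume $\rho>0$. For $a\in\mathcal J'$ choose $v_a\in\mathcal S_{\mathcal J}$ with $\|e_a-v_a\|\le\rho$, and let $X_u=\max_a|(R(e_a-v_a))_u|$. Rewards are nonnegative, so $\max_{a\in\mathcal J'}R_{ua}\le\max_{j\in\mathcal J}R_{uj}+X_u$. By Jensen's inequality and $r^{1/k}\le\kappa$,

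$$\psi\Big(\frac1M\sum_u\frac{X_u}\rho\Big)\le\sum_{a\in\mathcal J'}F\Big(\frac{e_a-v_a}\rho\Big)\le r=\psi(r^{1/k}).$$

So the average of $X_u$ is at most $r^{1/k}\rho$.

(c) Assume $\|z\|=1$, and put $f(v)=\langle\nabla F(z),v\rangle/\langle\nabla F(z),z\rangle$. Convexity gives $|f(v)|\le\|v\|$.

By (4), $\psi(x)/x^2$ is nondecreasing in $|x|$, and so $\psi''(x)x'^2\le k^2(\psi(x)+\psi(x'))$ for all $x,x'$. Hence the second derivative of $F$ at a point $z'$ in a direction $v$ is at most $k^2(F(z')+F(v))$.

Suppose $f(v)=0$, $\|v\|=1$ and $0\le s\le1/k$. Between $z$ and $z+sv$ we have $F\le(1+1/k)^k\le3$. Taylor's formula gives $F(z+sv)\le1+2k^2s^2$. Since $F\ge\|\cdot\|^2$ outside the unit ball,

$$\|z+sv\|\le1+k^2s^2.\tag{5}$$

For $s>1/k$, (5) follows from the triangle inequality.

Now take any $v$ with $\|v\|\le1/2$. Write $z+v=(1+f(v))z+v'$, where $f(v')=0$ and $\|v'\|\le2\|v\|$. By (5),

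$$\|z+v\|\le1+f(v)+\frac{k^2\|v'\|^2}{1+f(v)}\le1+f(v)+8k^2\|v\|^2.$$

If $\|v\|>1/2$, then $\|z+v\|\le1+f(v)+2\|v\|\le1+f(v)+4\|v\|^2$. ∎

To define Probe, put $\delta=\gamma/6$ and $s_i=K2^{-i}/\eta$ for $0\le i\le\ell$. Note that $s_\ell=\kappa/K$. Let

$$\psi_i(x)=\min\{\psi(x),\psi(2s_i)\}-\min\{\psi(x),\psi(s_i)\}.$$

These functions telescope:

$$\psi(x)=\min\{x^k,s_\ell^k\}+\sum_{i=0}^\ell\psi_i(x)\qquad\text{for }|x|\le2s_0.\tag{6}$$

A *sweep* of $\mathcal I_j$ by a user takes $q$ rounds. It records one rating of each item of $\mathcal I_j$, obtained by showing a slate of $\mathcal B$ that contains the item. Spare rounds, and all rounds when $j\notin\mathcal Y$, show any slate of $\mathcal B$. For $z\in\mathbb R^{\mathcal I_j}$, a batch of sweeps by user $u$ gives an estimate $\hat x$ of $(Rz)_u$, in which rewards are replaced by average ratings.

> **Algorithm 3: Probe$(k,\ell,\{\mathcal I_j\})$**
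>
> 1. For each level $i=0,\dots,\ell$, every user performs $4^{\ell-i}$ trials. In each trial the user draws $j$ uniformly from $[N]$ and makes one batch of $4^i$ sweeps of $\mathcal I_j$.
> 2. Every user then performs one product trial. The user draws $j$ uniformly from $[N]$ and makes $k$ batches of $4^\ell$ sweeps of $\mathcal I_j$.
> 3. Let $\widehat F_j(z)$ be $\eta^2\|z\|_2^2$ plus the contributions of the trials that drew $j$. A level-$i$ trial contributes $4^{i-\ell}\psi_i(\hat x)/m$. A product trial contributes $Y/m$, where $Y$ is the product of its $k$ estimates, clipped to $[-s_\ell^k,s_\ell^k]$.
> 4. Consider the points $z$ of the grid $\frac{\delta}{q(1+\eta)}\mathbb Z^{\mathcal I_j}$ with $\eta\|z\|_2\le1$. Accept $z$ if $\widehat F_j(z)\le1-\delta$.
> 5. Return the norm $\nu_j$ whose unit ball is the symmetric convex hull of the accepted points, or any norm if that hull is degenerate.

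**Proof of Lemma 4.** The number of rounds follows from the description. Fix $j$ and $z\in\mathbb R^{\mathcal I_j}$ with $\eta\|z\|_2\le1$. We show that, with probability at least $1-2e^{-\Lambda}$,

$$|\widehat F_j(z)-F(z)|\le\tfrac\delta2(1+F(z)).\tag{7}$$

By (4) and $\kappa^k=r\sqrt m$,

$$\psi(2s_i)\le\frac{2kr\sqrt m\,4^{\ell-i}}{K^2},\qquad s_\ell^k\le\frac{r\sqrt m}{K^2}.\tag{8}$$

*Bias.* Fix a user $u$ and let $x=(Rz)_u$. Then $|x|\le\sqrt q/\eta\le s_0$, so (6) applies. An estimate from $4^i$ sweeps has a sub-Gaussian error with variance proxy at most $(s_i/K)^2$. Put $\alpha=\sqrt{2\Lambda}/K$, so that $k\alpha\le\gamma/C_2$. Call the estimate *accurate* if $|\hat x-x|\le\alpha s_i$. It is inaccurate with probability at most $2e^{-\Lambda}$.

Consider an accurate estimate at level $i$. Then $\psi_i(\hat x)=\psi_i(x)$ unless $s_i/2<|x|<3s_i$, which happens for at most three levels. At those levels $|\hat x/x-1|\le2\alpha$, so

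$$|\psi_i(\hat x)-\psi_i(x)|\le|\psi(\hat x)-\psi(x)|\le4k\alpha\,\psi(x).$$

For the product trial there are two cases.

- If $|x|>s_\ell/2$ and all $k$ estimates are accurate, then in the same way $|Y-\min\{x^k,s_\ell^k\}|\le4k\alpha\psi(x)$.
- If $|x|\le s_\ell/2$, the unclipped product has mean $x^k$ and second moment at most $s_\ell^{2k}$. It is clipped only when some estimate is inaccurate. By Cauchy–Schwarz, $|\mathbb EY-x^k|\le s_\ell^k\sqrt{2ke^{-\Lambda}}$.

By (8), all errors due to inaccurate estimates add up to at most $(MT)^{O(1)}e^{-\Lambda/2}$ in expectation. The weights in Step 3 make $\mathbb E\widehat F_j(z)-\eta^2\|z\|_2^2$ equal to the average over users of $\mathbb EY+\sum_i\mathbb E\psi_i(\hat x)$. Hence, for large $C_1$ and $C_2$,

$$|\mathbb E\widehat F_j(z)-F(z)|\le16k\alpha F(z)+(MT)^{O(1)}e^{-\Lambda/2}\le\tfrac\delta8(1+F(z)).$$

*Fluctuation.* Let a trial that did not draw $j$ contribute zero. The contributions are independent, and by (8) each is at most $B=2kr/K^2\le1$ in absolute value. The level contributions are nonnegative, and by the bias calculation their total mean is at most $2(1+F(z))$. So their total variance is at most $2B(1+F(z))$. The product contributions have total variance at most $s_\ell^{2k}/m\le B$.

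By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$|\widehat F_j(z)-\mathbb E\widehat F_j(z)|\le\sqrt{6B\Lambda(1+F(z))}+2B\Lambda.$$

Since $B\Lambda\le2\gamma^2/C_2^2$, this proves (7).

*From the grid to the norm.* We have $1/\eta\le\kappa2^\ell\le(MT)^{O(1)}$, so Step 4 considers $(MT)^{O(q)}$ pairs $(j,z)$. For large $C_1$, (7) holds for all of them with probability at least $1-T^{-2}$. In that case every accepted point has $F\le1$, so $\nu_j\ge\|\cdot\|$. Moreover, every grid point of norm at most $1-2\delta$ has $F\le1-2\delta$ and is accepted.

Let $z\in\mathbb R^{\mathcal I_j}$ with $\|z\|\le1-3\delta$. By Lemma 3(a), basis vectors have norm at most $1+\eta$. So the vertices of a grid cube containing $z$ are within distance $\delta$ of $z$, and all of them are accepted. Thus $\nu_j(z)\le1$, which gives $\nu_j\le\|\cdot\|/(1-3\delta)\le(1+\gamma)\|\cdot\|$. ∎

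### B.3 Proof of Theorem 2

**Proof of Lemma 5.** When the probes succeed, $\|e_j-c_j\|\le D$ for all $j\in\mathcal Y$. So for $\mathcal J\in\mathcal B$ and $v\in\mathcal S_{\mathcal J}$,

$$\Big|\,\|e_j-v\|-\big\|c_j-\textstyle\sum_iv_ic_i\big\|\,\Big|\le2D.\tag{9}$$

Part (a) follows from (9) and Lemma 3(b).

For (b), it suffices to show that some repetition has $D\le8\bar\epsilon$. Indeed, (9) with $v=w_j$ then gives

$$r^{-1/k}\,\mathsf{sc}_k(\mathcal A)\le2D+(1+\gamma)(2D+\bar\epsilon)\le34\bar\epsilon,$$

and $r^{1/k}\eta=K^22^{-\ell}m^{-1/(2k)}$.

Consider the sets $\{j\in\mathcal Y:f(w_j)>c\}$, with $f$ linear and $c$ real. They have VC dimension at most $r+1$, because the $w_j$ lie in $\mathbb R^{\mathcal A}$. Call a sample $\mathcal C$ *good* if it meets every such set of relative weight at least $1/(2r)$. Given the past, a sample is good with probability at least $1/2$. By Hoeffding's inequality, at least $L/4\ge6r\ln N$ samples are good, except with probability $e^{-L/8}\le T^{-2}$. Assume this, and suppose for a contradiction that $D>8\bar\epsilon$ in every repetition.

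Fix a repetition. Let $z$ be a vector of least norm in $e_x+\mathbb R^{\mathcal C}$. Then $D/(1+\gamma)\le\|z\|\le D$. Let $f$ be given by Lemma 3(c). Since $z$ has least norm, applying Lemma 3(c) to small $v\in\mathbb R^{\mathcal C}$ shows that $f$ vanishes on $\mathbb R^{\mathcal C}$. In particular $f(e_x)=\|z\|$.

*The set $\mathcal H$ contains a hott item.* We have $f(w_x)\ge\|z\|-\bar\epsilon>0$. So some $a\in\mathcal A\subseteq\mathcal Y$ has $f(e_a)\ge\|z\|-\bar\epsilon$. By Lemma 3(c) and $8k^2\lambda\le1/8$,

$$\|z-\lambda(e_a-c_a)\|\le(1-\lambda)\|z\|+\lambda\bar\epsilon+\frac{8k^2\lambda^2D^2}{\|z\|}\le\Big(1-\lambda+\frac\lambda8+\frac\lambda4\Big)D.$$

Passing to $\nu'_a$ adds at most $\gamma D=\lambda D/8$. So $a\in\mathcal H$.

*A good sample causes a doubling.* If $j\in\mathcal H$, then

$$(1-\gamma)D-\lambda f(e_j)\le f(e_x-\lambda e_j)\le(1-\lambda/2)D.$$

Hence $f(e_j)\ge3D/8>3\bar\epsilon$, and so $f(w_j)>2\bar\epsilon$. If $j\in\mathcal C$, then $f(e_j)=0$, and so $f(w_j)\le\bar\epsilon$. Thus the set $\{j\in\mathcal Y:f(w_j)>\bar\epsilon\}$ contains $\mathcal H$ and misses $\mathcal C$. If $\mathcal C$ is good, this set has relative weight below $1/(2r)$.

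The number $Q$ of doublings is therefore at least $6r\ln N$. Each doubling involves a hott item and multiplies the total weight by at most $1+1/(2r)$. So $2^{Q/r}\le Ne^{Q/(2r)}$, which gives $Q\le r\ln N/(\ln2-\frac12)<6r\ln N$. This is a contradiction. ∎

**Proof of Lemma 6.** Note that $\Delta_\ell\ge34\epsilon$ and, since $m\ge1$, that $\Delta_\ell\ge68K^22^{-\ell}m^{-1/4}$.

Suppose $\mathcal A\in\mathcal B$ at the start of phase $\ell$. Then $\mathsf{sc}(\mathcal A)\le\Delta_\ell$. So after Steps 4 and 5 we have $\sigma\le2\Delta_\ell$ and $\sigma\le\vartheta\le2\sqrt r\Delta_\ell$. The slate $\mathcal J^\star$ was chosen with score $\sigma$ in a phase in which $\mathcal A$ was present. Lemma 5(a) with $\mathcal J'=\mathcal A$ gives

$$\mathsf{gap}(\mathcal J^\star)\le\epsilon+\sigma,\qquad\mathsf{gap}(\mathcal J)\le\epsilon+\vartheta\quad\text{for every surviving }\mathcal J.\tag{10}$$

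This proves the claim for phase $\ell$.

It remains to treat the later phases when $\mathcal A$ is removed in phase $\ell$. In that case Lemma 5(b) with $k=2$ gives $\vartheta<\mathsf{sc}(\mathcal A)\le34\sqrt r\epsilon+\vartheta/2$. Hence $\vartheta<68\sqrt r\epsilon$ and $\sigma<68\epsilon$. By (10), every slate that survives from then on has gap at most $69\sqrt r\epsilon$.

The current $\mathcal J^\star$ always belongs to $\mathcal B$. By Lemma 5(a), each later replacement raises $\mathsf{gap}(\mathcal J^\star)$ by at most the new value of $\sigma$, and each new value is at most half the previous one. So $\mathsf{gap}(\mathcal J^\star)\le\epsilon+2\cdot68\epsilon$ from then on. Both claims now follow from $\Delta_{\ell'}\ge34\epsilon$ for $\ell'>\ell$. ∎

**Proof of Theorem 2.** At most $T$ probes and $T$ calls of Score are completed, and all of them have $4^\ell\le T$. By Lemmas 4 and 5, the hypothesis of Lemma 6 fails with probability at most $2/T$. This event contributes at most $2$ to the regret.

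Let $T_\ell$ be the number of rounds played in phase $\ell$. There are $O(1+\log T)$ phases, so $T_\ell\le W4^\ell$ with $W=\widetilde O(\sqrt r\,Lq)=\widetilde O(r^{7/2})$. Step 2 precedes Step 3, so at most $T_\ell/\sqrt r$ of these rounds belong to Step 3, even if the phase is cut short. By Lemma 6, phase $\ell\ge1$ costs at most $8\Delta_{\ell-1}T_\ell$. Phase $0$ costs at most $W$. Finally,

$$\sum_\ell2^{-\ell}T_\ell\le\sum_\ell\min\{W2^\ell,\,T2^{-\ell}\}\le4\sqrt{WT}.$$

So for every $k\in\mathcal K$,

$$\mathsf{Reg}\le2+W+272\,r^{1/k}\epsilon T+O\big(K^2\sqrt W\big)\sqrt T\,m^{-1/(2k)}.$$

Since $K^2=\widetilde O(r^3)$, the theorem follows. ∎

### B.4 Proof of Corollary 1

Let $0<\beta\le1/2$, so that $1/(k+2)<\beta\le1/k$. Theorem 2, applied with $\min\{k,k_*\}$, gives (1) with $\Gamma=544\,r^{1/k}$.

For the converse, suppose (1) holds. Take $N=2r$ and $T=M\to\infty$.

- If $k\le k_*-2$, choose $\epsilon$ so that $a_k=b_{k+2}$. Then $\epsilon\le T^{-1/2}$. By monotonicity, Theorem 1 gives regret $\Omega(a_k)$. Since $\beta>1/(k+2)$, the second term of (1) is $o(b_{k+2})$. Hence $\Gamma=\Omega(r^{1/k})$.
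- If $k\ge k_*$, take $\epsilon=T^{-1/2}$. The second term of (1) is $o(\epsilon T)$, so (3) gives $\Gamma\ge1/8\ge r^{1/k}/16$.

Finally, if $\beta>1/2$, take $\epsilon=0$ along the same sequence. Theorem 1 gives regret $\Omega(b_2)$, while (1) is $o(b_2)$. So no such pair is achievable. ∎
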